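\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{them}{Theorem}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\Imp}{\operatorname{Imp}}
\newcommand{\Refine}{\operatorname{Refine}}

\title{Solving a discrete Markov decision model\\ is no harder than imitating its agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize when a family of \textit{discrete Markov decision models} (DMDs) can be solved in polynomial time, whatever the number of states.
Consider a path of models that starts from an easy one, such as the model with zero payoffs.
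We prove that the path can be solved to any accuracy in polynomial time if and only if its agents can be imitated to one fixed accuracy in polynomial time by a learner who may question them.
Our method, \textit{self-imitation continuation} (SIC), manufactures the answers from a simulator.
It needs no non-expansive projection, Bellman completeness, coverage or mixing condition.
As a consequence, any $k$ basis functions that approximate the value functions, or merely the log-odds of the choices, give a solver with no error floor.
For the log-odds of a logit model with discount factor $\beta$, the approximation error that can be tolerated is $\sqrt{(1-\beta)/k}$ up to subpolynomial factors, and we prove a matching lower bound.
The proof uses an inequality for logit policy iteration that is free of the discount factor.
We also obtain an efficient estimator in polynomial time from a basis that does not grow with the sample.
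\end{abstract}

\section{Introduction}

A \textit{discrete Markov decision model} (DMD), or dynamic discrete choice model, describes forward-looking agents who choose among finitely many actions and receive private payoff shocks \citep{Rust1987}.
Its likelihood and its counterfactual predictions depend on the solution of a Bellman equation.
The number of unknowns in that equation is exponential in the number of state variables.

\citet{Ima2015} looked for a general way around this obstacle that comes with a guarantee.
The resulting statistical least square temporal difference method (SLSTD) rests on two ideas.
The solution should be close to the span of a few basis functions at every parameter value, and the behavior of the agents should guide the fit.
Behind the method lies a basic question: \emph{if the solution of a DMD is simple, can it be found quickly?}

The usual guarantees for basis function methods do not answer this question, because they restrict more than the solution.
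They restrict the fitting operator, the images of the Bellman operator, or the values of all policies.
The SLSTD itself can be unstable with a basis that is exact at every parameter value (Section \ref{sec:existing}).
For decision problems without shocks, the answer is known to be negative \citep{WAS2021,WSG2022,Kane2023}.

We show that for DMDs the answer is positive, provided that the model can be joined to an easy one through models with simple solutions.
There are three results.

First, solving is equivalent to imitating (Theorem \ref{thm:main}).
Suppose that a learner could find a decision rule of a certain fixed quality if it were allowed to question optimal agents.
Then the model can be solved to any accuracy without the agents, at a polynomially larger cost.
The learner is arbitrary, and the converse also holds.

Second, we find how accurate a basis must be (Theorems \ref{thm:basis} and \ref{thm:lower}).
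Let $H=1/(1-\beta)$, and suppose that $k$ functions approximate the log-odds of a logit model with uniform error $\alpha$.
If $\alpha$ is slightly below $(kH)^{-1/2}$, every accuracy is attainable in polynomial time.
If $\alpha$ is slightly above $(kH)^{-1/2}$, constant accuracy can take superpolynomial time.
The positive result extends to other shock distributions, to bases for the value function, and to an unknown set of $k$ functions from an exponentially large dictionary.
Thus the flexible logit used in the first stage of a \citet{HM1993} estimator, if it remains accurate along the path, is enough to compute counterfactuals.

Third, we obtain an estimator with the limit distribution of full-solution maximum likelihood (Theorem \ref{thm:est}).
Its cost is polynomial in the sample size, the horizon and the number of parameters.

Section 2 gives the model and reviews earlier work.
Section 3 describes the method, Section 4 states the theorems, and Section 5 concludes.
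All proofs are in the Appendix.

\section{Model and existing methods}

\subsection{Model}

The state space $\cS$ is finite, and its size enters none of our bounds.
There are $A\ge2$ actions.
In state $s$ the agent sees a shock $\epsilon\in\RR^A$, drawn independently in each period from a fixed law.
Action $a$ pays $u(s,a)+\epsilon_a$ and leads to a state drawn from $P(\cdot|s,a)$.
Write $P_af(s)=\sum_{s'}P(s'|s,a)f(s')$.
The \textit{Bellman equation} is
\begin{align*}
 Q(s,a)=u(s,a)+\beta P_aV(s),\qquad V(s)=E\max_a\{Q(s,a)+\epsilon_a\}.
\end{align*}
We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm.

\begin{asmp}\label{asm:model}
There are known constants $H,R,L\ge1$ such that
\begin{enumerate}
\item $0\le\beta\le1-1/H$, $\|u\|\le R$ and $E\|\epsilon\|^2\le R^2$;
\item for all $v\in\RR^A$ and $x\ge0$, the two largest of the numbers $v_a+\epsilon_a$ are within $x$ of each other with probability at most $Lx$.
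\end{enumerate}
\end{asmp}

We summarize these constants by $M=16AHLR$, and put $\sigma=4RH$.

\paragraph{Remark}
The second condition holds if all differences $\epsilon_a-\epsilon_b$, $a\neq b$, have densities bounded by $L/A^2$.
This includes probit models.
The \textit{logit} model has independent type-I extreme value shocks, which we center.
Then $V(s)=\log\sum_ae^{Q(s,a)}$, and the choice probabilities are $\pi(a|s)=e^{Q(s,a)-V(s)}$.
Here we can take $L=1$, because the gap exceeds $x$ with probability $\sum_ae^{v_a-x}/(e^{v_a-x}+\sum_{b\ne a}e^{v_b})\ge e^{-x}$.

\bigskip
An algorithm pays one unit to evaluate a payoff or a basis function, to draw a shock or a transition, or to perform an operation on real numbers.
A \textit{rule} $q$ is a procedure, possibly randomized, that maps a state to a vector $q(s)\in\RR^A$.
An agent who follows it calls it afresh in each period and chooses $\arg\max_a\{q_a(s)+\epsilon_a\}$.
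Let $V^q$ be this agent's expected discounted payoff, and let $Q^q(s,a)=u(s,a)+\beta P_aV^q(s)$.
Both are bounded by $2RH$.
The \textit{cost} of $q$ is a bound, at least one, on the expected cost of a call at any state.
Its \textit{loss} is
\begin{align*}
 \loss(q)=\max_{s\in\cS}\{V(s)-V^q(s)\}.
\end{align*}

A structural model comes as a parametric family.
We work with a \textit{path} of models $\cM_t=(u_t,P_t,\beta_t)$, $t\in[0,1]$, with common states, actions, shocks and constants in Assumption \ref{asm:model}.
Fix any $\gamma\in(0,1]$, and define the tolerance
\begin{align}
 \delta=\frac{M^{-\gamma}}{\kappa},\qquad\text{where $\kappa=1$ for logit shocks and $\kappa=M$ otherwise.}\label{eq:delta}
\end{align}

\begin{asmp}\label{asm:path}
The path has the following properties.
\begin{enumerate}
\item For a known $D\ge1$, each of $\|u_t-u_{t'}\|$, $|\beta_t-\beta_{t'}|$ and $\max_{s,a}\sum_{s'}|P_t(s'|s,a)-P_{t'}(s'|s,a)|$ is at most $D|t-t'|$.
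\item We are given a rule $q^{(0)}$ whose loss in $\cM_0$ is at most $\delta/2$.
\end{enumerate}
\end{asmp}

If $u_0=0$ or $\beta_0=0$, the myopic rule $q^{(0)}(s)=u_0(s,\cdot)$ has zero loss.
So when payoffs are linear in a parameter $\theta$, the path $t\mapsto t\theta$ always satisfies Assumption \ref{asm:path}.
A path may also lead from a status quo whose decision rule has been estimated to a counterfactual.
To \textit{solve} the path is to compute, for given $t$, $s$ and $\eta,\rho\in(0,1)$, a vector within $\eta$ of $Q_t(s,\cdot)$ with probability at least $1-\rho$.

\subsection{The Curse of Dimensionality and Existing Methods}\label{sec:existing}

Some methods make no assumption on the solution.
The random grid of \citet{Rust1997} restricts the transition densities instead, and \citet{Bray2022} showed that the restriction is severe.
Nested simulation needs only a simulator \citep{KMN2002,Grill2019,Beck2023,Dam2026}.
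Its worst-case cost is necessarily exponential in $H$.

Basis function methods, such as those of \citet{KW1994} and \citet{Kris2021}, are the common choice in practice.
Fitted value iteration converges when the fitting operator is non-expansive \citep{Gordon1995}, which high-order schemes generally are not.
It can also be analyzed under a coverage condition when the class is nearly closed under the Bellman operator, a property called completeness \citep{MS2008}.
Fitted policy iteration works when the basis approximates the values of \emph{all} policies \citep{LSW2020,Yin2022}.
The temporal difference estimator of \citet{AE2019} evaluates the observed policy, and does not solve the model at other parameter values.

The SLSTD does attempt this, by reusing the observed states at every $\theta$.
An off-policy example of the kind given by \citet{TR1997} shows the difficulty.
Let $\cS=\{1,2\}$, let action $a$ lead to state $a$, and take logit shocks with $u(s,1)=\log(1-\theta)$ and $u(s,2)=\log\theta$.
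Then $V=0$ for every $\theta$, so the approximation $V(s)=ws$ is exact at $w=0$.
Data generated at $\theta_0=0.1$ have state frequencies $\mu=(0.9,0.1)$.
By Jensen's inequality, the mean update of $w$ is
\begin{align*}
 \sum_s\mu(s)\,s\left[\log\{(1-\theta)e^{\beta w}+\theta e^{2\beta w}\}-ws\right]\ge\{1.1\beta(1+\theta)-1.3\}w.
\end{align*}
At $\beta=\theta=0.9$ the right side is $0.581w$, and the mean dynamics diverge from every $w>0$.
Hence the stability condition used for Lemma 1 of \citet{Ima2015} can fail.

Two recent papers are closest to ours.
\citet{FMR2025} showed that a finite-horizon entropy-regularized problem with linear optimal action values can be learned efficiently with resets.
This established that regularization, which is equivalent to logit shocks, can defeat the lower bounds cited in Section 1.
\citet{vdLK2026} study offline soft fitted $Q$-iteration without completeness, using occupancy weights and a path of decreasing temperatures.
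The output of such a fitted method can be no more accurate than its function class.
We treat infinite horizons, general shocks and arbitrary learners, and the error of the learner does not limit the accuracy of the solution.

\section{Proposed Method}

The SIC alternates between (i) refinement, which turns a rough rule into an accurate but expensive one, and (ii) imitation, which turns the expensive rule into a cheap one again.
We then use it for (iii) parameter estimation.

The ingredients have a history.
Refinement is forward simulation \citep{HMSS1994}, nested on the square-root schedule of \citet{Grill2019}.
It works because policy iteration is Newton's method \citep{PB1979,AM2002}.
The alternation of search and imitation is known as expert iteration \citep{ATB2017}.
In complexity theory, \citet{IW2001} used a learner in the same way, to keep the cost of a recursion from compounding.

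\subsection{Method Outline}

\paragraph{(i) Refinement of a Rule:}
A \textit{rollout} of $q$ from $(s,a)$ takes action $a$ and then follows $q$.
After each period it stops with probability $1-\beta$.
It returns $u(s,a)$ plus all later payoffs and shocks received, so its mean is $Q^q(s,a)$.
For $\ell\in(0,1]$, let $\Imp_\ell q$ be the rule whose $a$th entry at $s$ is the average of $\lceil A\sigma^2M^2/\ell^2\rceil$ independent rollouts from $(s,a)$.

Given an accuracy $\eta$, replace it by $\min(\eta,\delta)$ and set
\begin{align*}
 \ell_0=\eta/4,\qquad \ell_{j+1}=\sqrt{\ell_j/\kappa},\qquad j_*=\min\{j:\ell_j\ge\delta\}.
\end{align*}
Then $\Refine(q,s,\eta,\rho)$ is the coordinatewise median of $\lceil8\log(2/\rho)\rceil$ independent calls at $s$ of the rule $\Imp_{\ell_0}\Imp_{\ell_1}\cdots\Imp_{\ell_{j_*}}q$.

\paragraph{(ii) Imitation:}
An \textit{expert of precision} $\eta_0$ for $\cM_t$ answers a query $s$ with any vector within $\eta_0$ of $Q_t(s,\cdot)$.

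\begin{defn}\label{def:imit}
An imitator with cost $c$ and failure probability $\rho_0$ is an algorithm that receives $t$, queries an expert at states of its choice, and returns a rule.
Whatever the answers, it stops within $c$ steps, and its rule has cost at most $c$ and does not call the expert.
If the expert has precision $1/c$, then with probability at least $1-\rho_0$ the rule has loss at most $\delta/2$ in $\cM_t$.
\end{defn}

The imitator and its rule may use the primitives of $\cM_t$.
A learner that only observes optimal choices at states of its choosing is a special case.
Indeed, an expert of precision $\eta_0$ reproduces such a choice except with probability $2L\eta_0$, by \eqref{eq:margin} below.

The SIC moves along the path in small steps.
The rule learned at one step is still good enough to be refined at the next.
The refined rule then plays the expert.

\paragraph{(iii) Parameter Estimation:}
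Consider a logit model with $u(s,a)=z(s,a)^T\theta$, $\|z(s,a)\|_2\le1$, and $\theta\in\Theta=\{\theta\in\RR^d:\|\theta\|_2\le R\}$.
The transition law and $\beta$ are known.
We observe $n$ agents for $T$ periods, and put $N=nT$.
Define
\begin{align*}
 \mathcal{L}_N(\theta)=\frac1N\sum_{i,\tau}\log\pi_\theta(a_{i,\tau}|s_{i,\tau}),\qquad
 \mathcal{K}_N(\theta)=\frac1N\sum_{i,\tau}\left\{z(s_{i,\tau},a_{i,\tau})^T\theta-(1-\beta)V_\theta(s_{i,\tau})\right\}.
\end{align*}
The second criterion is concave.
It is a form of the one used in maximum entropy inverse reinforcement learning; see \citet{ZHG2022}.
Let $\tilde\theta$ maximize $\mathcal{K}_N$ over $\|\theta\|_2\le R-1$ to within $1/N$.
The estimator is
\begin{align}
 \hat\theta=\tilde\theta-\{\nabla^2\mathcal{L}_N(\tilde\theta)\}^{-1}\nabla\mathcal{L}_N(\tilde\theta),\label{eq:onestep}
\end{align}
with both derivatives computed to within $1/N$, and $\hat\theta=\tilde\theta$ if the matrix is singular.
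Every value of $Q_\theta$ is obtained by the SIC on the path $t\mapsto t\theta$.

\subsection{Implementation and Discussion}\label{sec:impl}

Algorithm \ref{alg:sic} treats $\cM_1$.
For another $t$, apply it to the part of the path between $0$ and $t$.

\begin{algorithm}
\caption{SIC: compute $Q_1(s,\cdot)$ to accuracy $\eta$}\label{alg:sic}
\begin{algorithmic}
\STATE \textbf{Given} the rule $q^{(0)}$, an imitator with cost $c$, and $s,\eta,\rho$
\STATE $J\leftarrow\lceil DM^4\rceil$
\FOR{$j=1,\ldots,J$}
 \STATE run the imitator at $t=j/J$
 \STATE answer each query $x$ by $\Refine(q^{(j-1)},x,1/c,\rho/(2Jc))$, simulated in $\cM_{j/J}$
 \STATE $q^{(j)}\leftarrow$ the rule that the imitator returns
\ENDFOR
\RETURN $\Refine(q^{(J)},s,\eta,\rho)$, simulated in $\cM_1$
\end{algorithmic}
\end{algorithm}

For a basis $\phi:\cS\to\RR^k$, the imitator is a ridge regression on a set $\cC$ of states.
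We cannot search $\cS$ for a good set, so we let it grow as in \citet{Yin2022}.
Put $\Sigma=\lambda I+\sum_{x\in\cC}\phi(x)\phi(x)^T$, and call $s$ \textit{covered} if $\phi(s)^T\Sigma^{-1}\phi(s)\le1$.
Each step $j$ has its own set $\cC$, initially empty.
Whenever a fitted function is needed at a state that is not covered, we add the state to that set and restart Algorithm \ref{alg:sic}.

The imitator is only ever asked to fit the \emph{solution} of a model on the path, observed with negligible error.
It never fits a Bellman iterate or the value of a poor policy.
Its errors do not accumulate, because refinement removes them before the next fit.

\section{Theory}

Throughout, $C$ is an absolute constant that may change from line to line, and $C_\gamma=C\log(2/\gamma)$.

\subsection{Property of the refined rule}

\begin{lem}\label{lem:step}
Suppose that Assumption \ref{asm:model} holds and $\loss(q)\le\ell$.
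\begin{enumerate}
\item[(a)] With logit shocks, one exact step of policy iteration gives
\begin{align*}
 \loss(Q^q)\le\ell-1+e^{-\ell}\le\ell^2/2 .
\end{align*}
\item[(b)] With any shocks and $0<\ell\le1$, the rule $q^+=\Imp_\ell q$ satisfies $\loss(q^+)\le\kappa\ell^2$ and $E\|q^+(s)-Q(s,\cdot)\|^2\le4\ell^2$ for all $s$.
Its cost is at most $M^C\ell^{-2}$ times that of $q$.
\end{enumerate}
\end{lem}

Local quadratic convergence of logit policy iteration is known, with constants that deteriorate as $\beta\to1$ \citep{Cen2022}.
The inequality in (a) is global and involves no feature of the model.
It is the reason why the logit tolerance in \eqref{eq:delta} has no factor $1/H$.

\begin{lem}\label{lem:refine}
Suppose that Assumption \ref{asm:model} holds, and let $q$ have cost $c$ and loss at most $\delta$.
Then $\Refine(q,s,\eta,\rho)$ is within $\eta$ of $Q(s,\cdot)$ with probability at least $1-\rho$.
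Whatever the loss of $q$, its expected cost is at most $cM^{C_\gamma}\eta^{-5}\log(2/\rho)$.
\end{lem}

\subsection{Equivalence of solving and imitating}

\begin{them}\label{thm:main}
Suppose that Assumptions \ref{asm:model} and \ref{asm:path} hold.
\begin{enumerate}
\item[(a)] Let $q^{(0)}$ and the imitator have cost at most $c$, and let the failure probability of the imitator be at most $\rho/(2J)$.
Then Algorithm \ref{alg:sic} returns a vector within $\eta$ of $Q_1(s,\cdot)$ with probability at least $1-2\rho$.
Its expected cost is at most
\begin{align*}
 M^{C_\gamma}\left(Dc^7+c\,\eta^{-5}\right)\log(2cD/\rho).
\end{align*}
\item[(b)] Fix $\gamma$. Consider any class of paths with a size parameter $p$, such that $M$, $D$ and the cost of $q^{(0)}$ are polynomial in $p$.
The class can be solved at an expected cost polynomial in $(p,1/\eta,1/\rho)$ if and only if it has imitators whose cost is polynomial in $(p,1/\rho_0)$.
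\end{enumerate}
\end{them}

One may think of $p$ as the number of state variables.
The first term of the cost is paid once, and does not depend on $s$ or $\eta$.
For logit shocks, the choice $\gamma=1/\log_2M$ allows the imitator a constant loss of $1/4$, and then $M^{C_\gamma}=M^{O(\log\log M)}$.

\subsection{Accuracy required of a basis}

By the \textit{targets} of $\cM_t$ we mean either the single function $V_t$, or the $A-1$ differences $Q_t(\cdot,a)-Q_t(\cdot,1)$.
The user chooses which.
In a logit model the differences are the log-odds of the choices, and they can be simple even when $V_t$ is not.
Put $\zeta=\sqrt{\delta/(32HL)}$.

\begin{them}\label{thm:basis}
Fix $\gamma$. Suppose that Assumptions \ref{asm:model} and \ref{asm:path} hold, and that one of the following conditions holds for all $t$ and all targets $g$ of $\cM_t$.
\begin{enumerate}
\item[(a)] (Any basis.) We are given $\phi_t:\cS\to\RR^k$ with $\|\phi_t(s)\|_2\le1$, and $B\ge1$. For some $w$ with $\|w\|_2\le B$,
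\begin{align*}
 \|g-\phi_t^Tw\|\le\frac{\zeta}{8\sqrt{k\log_2(4B/\zeta)}}.
\end{align*}
\item[(b)] (Any interpolation scheme.) We are given states $x_1,\ldots,x_k$ and functions $\psi_1,\ldots,\psi_k$ with $\max_s\sum_j|\psi_j(s)|\le\Lambda$, and $\|g-\sum_jg(x_j)\psi_j\|\le\zeta/2$.
\item[(c)] (Unknown basis.) $\cS=\{-1,1\}^p$, and $g$ is uniformly within $\zeta/(8\sqrt k)$ of a polynomial with at most $k$ monomials. The monomials are unknown and may have any degree.
\end{enumerate}
Then the path can be solved at an expected cost polynomial in $k$, $M$, $D$, $1/\eta$, $1/\rho$, the cost of $q^{(0)}$, and respectively $\log(2B)$, $\Lambda$ or $p$.
\end{them}

None of these conditions involves $\eta$.
None restricts the transition law either: for any $P$, $V$ and positive $\pi$, the logit model with $u(s,a)=\log\pi(a|s)+V(s)-\beta P_aV(s)$ has solution $(V,\pi)$.
Part (b) applies to splines, Chebyshev polynomials and sparse grids, without the contraction condition $\beta\Lambda<1$.

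For logit shocks, the bound in (a) is $(kH)^{-1/2}M^{-\gamma/2}$ up to a logarithm, and $\gamma$ is arbitrary.
The next theorem shows that $(kH)^{-1/2}$ is the true threshold for log-odds.
Its proof uses nearly orthogonal features as in \citet{Du2020}, and spreads each decision over many periods to gain the factor $H^{-1/2}$.

\begin{them}\label{thm:lower}
Let $r,W,k$ be positive integers.
There is a family of $2^r+1$ logit paths, with $A=2$, $R=D=8r$, $H=2rW^2$, $u_0=0$, common deterministic transitions and an initial state $s_0$, such that the following hold.
\begin{enumerate}
\item[(a)] An algorithm that computes $Q_1(s_0,\cdot)$ within $1/2$ with probability $2/3$ on every path must, on some path, evaluate at least $2^r/3$ payoffs in expectation. This holds even if it knows the family, and it remains true if the shocks are removed.
\item[(b)] There is a basis $\phi_t:\cS\to\RR^k$ with $\|\phi_t(s)\|_2\le1$, common to all the paths, that approximates the log-odds at every $t$ with $B=64r^2$ and uniform error at most $300\,r^3/\sqrt{kH}$.
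\item[(c)] Let $W=1$ and $\eta_0\le1/2$. From $r$ queries to an expert of precision $\eta_0$, one can find in polynomial time a rule $q$ of polynomial cost such that: (1) at every $t$, $V_t(s_0)-V_t^q(s_0)\le2\eta_0$; (2) at $t=1$, $\loss(q)=0$; (3) if the shocks are removed, $\loss(q)\le4\eta_0$ at every $t$.
\end{enumerate}
\end{them}

Take $r=\lceil\log^2(3kW)\rceil$.
Then the error in (b) exceeds $(kH)^{-1/2}$ by a polylogarithmic factor, while the cost in (a) is superpolynomial.

Part (c) shows that three features of Theorem \ref{thm:main} are necessary.
By (1), it is not enough to imitate the agents along their own trajectories.
By (2), it is not enough to imitate them at one parameter value.
By (3), the equivalence is false without shocks.

\subsection{Asymptotic properties of the estimator}

We return to the setting of Section 3.1 (iii).
The state space, $z$ and $P$ may change with $n$ in any way, so the regime $|\cS|\ge CN$ of \citet{Ima2015} is included.
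The quantities $A,H,R,d,T$ and the true parameter $\theta_0$ are fixed, with $\|\theta_0\|_2\le R-1$.

\begin{asmp}\label{asm:data}
The data have the following properties.
\begin{enumerate}
\item The agents are independent and identically distributed, and follow the model at $\theta_0$.
\item The average $\mu$ of the laws of $s_{i,1},\ldots,s_{i,T}$ is invariant for the state process at $\theta_0$.
\item The information matrix $\mathcal{I}_n=E[\nabla\log\pi_{\theta_0}(a|s)\nabla\log\pi_{\theta_0}(a|s)^T]$, with $s\sim\mu$ and $a\sim\pi_{\theta_0}(\cdot|s)$, converges to a nonsingular $\mathcal{I}$.
\end{enumerate}
\end{asmp}

The second condition holds for stationary panels.
It also holds for complete life cycles of length $T$ if, as in \citet{Ima2015}, the last period leads back to the initial distribution.
That convention changes no choice probability.

\begin{them}\label{thm:est}
Suppose that Assumption \ref{asm:data} holds, and that Theorem \ref{thm:main} or Theorem \ref{thm:basis} gives a solver for the paths $t\mapsto t\theta$, $\theta\in\Theta$.
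Then, with probability at least $1-1/N$, the estimator \eqref{eq:onestep} is computed by $\mathrm{poly}(N,d,M)$ operations and calls of the solver, each with $1/\eta,1/\rho\le\mathrm{poly}(N,d,M)$.
As $n\to\infty$,
\begin{align*}
 \sqrt N(\hat\theta-\theta_0)\stackrel{d}{\longrightarrow}\mathcal{N}(0,\mathcal{I}^{-1}).
\end{align*}
\end{them}

Suppose that $k$ functions approximate $V_\theta$ on $\Theta$ with error of order $k^{-m/p}$, as for smoothness $m$ in dimension $p$.
The normality statement of \citet{Ima2015} asks for $k^{1/2-m/p}=O(N^{-1/4})$.
With Theorem \ref{thm:basis}(a), the same quantity need only lie, up to a logarithm, below a number that does not depend on $N$.
With Theorem \ref{thm:basis}(b) and a scheme whose error is of order $k^{-m/p}$, every $m>0$ is allowed.

\section{Conclusion}

Along a path that starts from an easy model, a DMD can be solved in polynomial time exactly when its agents can be imitated in polynomial time.
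For a basis of log-odds, the critical approximation error is $(kH)^{-1/2}$.
These are complexity results.
The polynomials have high degree, and we report no numerical experiments.
Whether a given empirical model has an accurate basis along a path must still be checked for that model.

\appendix

\section{Proof of Lemma \ref{lem:step}}

We begin with three general facts.
For $v,v'\in\RR^A$, let $a$ and $a'$ maximize $v+\epsilon$ and $v'+\epsilon$.
Then $0\le v_a+\epsilon_a-v_{a'}-\epsilon_{a'}\le2\|v-v'\|$.
So $a\ne a'$ forces the two largest entries of $v+\epsilon$ to be within $2\|v-v'\|$, and Assumption \ref{asm:model} gives
\begin{align}
 \Pr(a\ne a')\le2L\|v-v'\|,\qquad E[v_a+\epsilon_a-v_{a'}-\epsilon_{a'}]\le4L\|v-v'\|^2.\label{eq:margin}
\end{align}
Next, let rules $q$ and $q'$ choose $a$ and $a'$ at $s$ under the same shock.
Since $V^q(s)=E[Q^q(s,a)+\epsilon_a]$, and likewise for $q'$,
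\begin{align}
 (V^q-V^{q'})(s)=E[Q^q(s,a)+\epsilon_a-Q^q(s,a')-\epsilon_{a'}]+\beta E[P_{a'}(V^q-V^{q'})(s)].\label{eq:pd}
\end{align}
Hence, if the first term is at most $b\ge0$ at every state, then $V^q-V^{q'}\le Hb$.
Taking the optimal rule $q=Q$ and using \eqref{eq:margin}, we get for every rule $q'$
\begin{align}
 \loss(q')\le4HL\max_sE\|q'(s)-Q(s,\cdot)\|^2.\label{eq:loss}
\end{align}

\paragraph{Part (a).}
Let $\Delta=V-V^q$, which takes values in $[0,\ell]$.
Fix $s$, and put
\begin{align*}
 d_a=\beta P_a\Delta(s),\qquad y=-\log\sum_a\pi(a|s)e^{-d_a}.
\end{align*}
Then $Q^q(s,a)=Q(s,a)-d_a$, and $E\max_a\{Q^q(s,a)+\epsilon_a\}=V(s)-y$.
This expectation is at least $V^q(s)$, so $0\le y\le\Delta(s)$.

The rule $\bar q=Q^q$ chooses $a$ with probability $\bar\pi_a=\pi(a|s)e^{y-d_a}$.
By \eqref{eq:pd}, the function $\bar\Delta=V-V^{\bar q}$ satisfies
\begin{align}
 \bar\Delta(s)=y-\sum_a\bar\pi_ad_a+\beta\sum_a\bar\pi_aP_a\bar\Delta(s).\label{eq:bar}
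\end{align}
Define
\begin{align*}
 F(x)=x-e^{-\ell}(e^x-1).
\end{align*}
This function is concave, vanishes at zero, and is nondecreasing on $[0,\ell]$.
Since $\sum_a\bar\pi_ae^{d_a}=e^y$, the exponential terms cancel in
\begin{align*}
 F(y)-\sum_a\bar\pi_aF(d_a)=y-\sum_a\bar\pi_ad_a.
\end{align*}
Concavity and $F(0)=0$ give $F(d_a)\ge\beta P_a(F\circ\Delta)(s)$.
Therefore
\begin{align*}
 F(\Delta(s))\ge F(y)\ge y-\sum_a\bar\pi_ad_a+\beta\sum_a\bar\pi_aP_a(F\circ\Delta)(s).
\end{align*}
Subtracting this from \eqref{eq:bar} gives $\max(\bar\Delta-F\circ\Delta)\le\beta\max(\bar\Delta-F\circ\Delta)$.
So $\bar\Delta\le F\circ\Delta\le F(\ell)=\ell-1+e^{-\ell}$.
We also obtain $\bar\Delta\le\Delta$.

\paragraph{Part (b).}
A rollout reaches period $\tau\ge0$ with probability $\beta^\tau$, independently of the shocks.
By Minkowski's inequality, its $L^2$ norm is at most $2R\sum_\tau\beta^{\tau/2}\le\sigma$.
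So the simulation error $\xi=q^+(s)-Q^q(s,\cdot)$ satisfies $E\|\xi\|^2\le\sum_aE\xi_a^2\le\ell^2/M^2$.
As $\|Q-Q^q\|\le\ell$, we get $E\|q^+(s)-Q(s,\cdot)\|^2\le4\ell^2$.
By \eqref{eq:loss}, $\loss(q^+)\le16HL\ell^2\le M\ell^2$.

For logit shocks, apply \eqref{eq:pd} to $\bar q$ and $q^+$.
Since $0\le\bar\Delta\le\Delta$, we have $0\le Q^{\bar q}-Q^q\le\ell$.
Replacing $Q^{\bar q}$ by $Q^q$ in the first term of \eqref{eq:pd} thus changes it by at most $\ell\Pr(a\ne a')$.
By \eqref{eq:margin}, that term is at most $4LE\|\xi\|^2+2L\ell E\|\xi\|\le6L\ell^2/M$.
Hence $V^{\bar q}-V^{q^+}\le6HL\ell^2/M\le\ell^2/2$, and part (a) gives $\loss(q^+)\le\ell^2$.

Finally, $q^+$ makes at most $M^C\ell^{-2}$ rollouts, each of expected length at most $H$. \qed

\section{Proof of Lemma \ref{lem:refine}}

Since $\delta\ge M^{-2}$, replacing $\eta$ by $\min(\eta,\delta)$ multiplies $\eta^{-5}$ by at most $M^{10}$.
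Put $x=\kappa\eta/4$, so that $x<M^{-\gamma}$ and $\kappa\ell_j=x^{2^{-j}}$.
Thus $1\le j_*<\infty$ and every $\ell_j$ is at most one.

We have $\loss(q)\le\ell_{j_*}$ and $\kappa\ell_{j+1}^2=\ell_j$.
By Lemma \ref{lem:step}(b) and induction, $\Imp_{\ell_1}\cdots\Imp_{\ell_{j_*}}q$ has loss at most $\ell_0$.
One more application gives mean squared error at most $4\ell_0^2=\eta^2/4$.
So each call is within $\eta$ of $Q(s,\cdot)$ with probability at least $3/4$.
By Hoeffding's inequality, with probability at least $1-\rho$ more than half of the calls are within $\eta$, and then so is their median.

The expected cost of one call is at most
\begin{align*}
 c\prod_{j=0}^{j_*}M^C\ell_j^{-2}\le cM^{C(j_*+1)}x^{-4}.
\end{align*}
The minimality of $j_*$ gives $M^{\gamma2^{j_*-1}}<1/x$.
Also $\sup_j\{C(j+1)-\gamma2^{j-1}\}\le C_\gamma$.
So the cost of one call is at most $cM^{C_\gamma}x^{-5}$, and $x\ge\eta/4$. \qed

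\section{Proof of Theorem \ref{thm:main}}

\paragraph{Part (a).}
Fix a rule $q$.
If it uses the primitives of the model for which it was built, it continues to use those.
The joint law of its choice and the shock at a state then does not depend on $t$.
Subtract the equations $V_t^q(s)=E[u_t(s,a)+\epsilon_a+\beta_tP_{t,a}V_t^q(s)]$ for $t$ and $t'$.
This gives
\begin{align*}
 \|V_t^q-V_{t'}^q\|\le H(1+4RH)D|t-t'|\le5RH^2D|t-t'|.
\end{align*}
The same bound holds for $V_t=\max_qV_t^q$.
So one step along the path changes the loss of any rule by at most $10RH^2/M^4\le\delta/2$.

Condition on the first $j-1$ steps, and suppose that $q^{(j-1)}$ has loss at most $\delta/2$ in $\cM_{(j-1)/J}$.
Its loss in $\cM_{j/J}$ is then at most $\delta$.
By Lemma \ref{lem:refine}, the answers to the at most $c$ queries all have precision $1/c$, except with probability $\rho/(2J)$.
Outside this event, the run coincides with one in which every inaccurate answer is replaced by the exact one.
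In the latter run the imitator fails with probability at most $\rho/(2J)$.
By induction, $q^{(J)}$ has loss at most $\delta/2$ in $\cM_1$ with probability at least $1-\rho$.
Lemma \ref{lem:refine} then gives the stated accuracy.

Every $q^{(j)}$ has cost at most $c$, whether or not a failure has occurred.
There are at most $Jc$ refinements to accuracy $1/c$ and one to accuracy $\eta$.
Summing the costs in Lemma \ref{lem:refine} gives the bound.

\paragraph{Part (b).}
One direction follows from (a).
For the other, let the imitator ignore the expert.
It returns the rule that runs the solver at the current state and truncates each entry to $[-2RH,2RH]$.
By \eqref{eq:loss}, this rule has loss at most $4HL(\eta^2+\rho\sigma^2)$.
This is at most $\delta/2$ for $\eta=\rho=M^{-5}$, and the cost of the rule is then polynomial. \qed

\section{Proof of Theorem \ref{thm:basis}}

It is enough for the imitator to approximate each target uniformly within $\zeta$.
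For the differences, use the approximations as the entries of a rule, with first entry zero.
Adding $Q_t(s,1)$ to every entry changes no choice, so \eqref{eq:loss} bounds the loss by $4HL\zeta^2$.
For an approximation $U$ of $V_t$, let $q_a(s)$ be $u_t(s,a)$ plus $\beta_t$ times the average of $U$ over $\lceil A\sigma^2/\zeta^2\rceil$ simulated successors.
Since $\|U\|\le\sigma$, we have $E\|q(s)-Q_t(s,\cdot)\|^2\le4\zeta^2$, and the loss is at most $16HL\zeta^2=\delta/2$.

The expert supplies the value of a target at any state, to any inverse polynomial accuracy and failure probability, at polynomial cost.
For the differences this is immediate.
For $V_t$, average $\max_a(v_a+\epsilon_a)$ over simulated shocks, where $v$ is the expert's answer, and use Chebyshev's inequality.

\paragraph{Part (a).}
We use the restarts of Section \ref{sec:impl} with $\lambda=(\zeta/4B)^2$, and write $\phi$ for $\phi_t$.
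Put $K=4k\log_2(4B/\zeta)$.
The assumed approximation error is then $\alpha=\zeta/(4\sqrt K)$.

Adding a state that is not covered at least doubles $\det\Sigma$.
With $y=|\cC|/k$, the bound $\det\Sigma\le(\operatorname{tr}\Sigma/k)^k$ therefore gives $2^y\le(1+y)/\lambda$.
Since $1+y\le2^{y/2}$ for $y\ge6$, we get $y\le\max\{6,2\log_2(1/\lambda)\}$.
So $|\cC|\le K$ at all times, and there are at most $JK+1$ passes of Algorithm \ref{alg:sic}.

The imitator obtains values $\hat g(x)$ within $\alpha$ of $g(x)$ for $x\in\cC$, and fits
\begin{align*}
 U(s)=\sum_{x\in\cC}\omega_x(s)\hat g(x),\qquad\omega_x(s)=\phi(s)^T\Sigma^{-1}\phi(x).
\end{align*}
Let $s$ be covered.
Then $\sum_x\omega_x(s)^2\le\phi(s)^T\Sigma^{-1}\phi(s)\le1$, so $\sum_x|\omega_x(s)|\le\sqrt K$.
Moreover,
\begin{align*}
 \Big|\phi(s)^Tw-\sum_x\omega_x(s)\phi(x)^Tw\Big|=\lambda|\phi(s)^T\Sigma^{-1}w|\le\sqrt\lambda B=\zeta/4 .
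\end{align*}
Hence $|U(s)-g(s)|\le2\alpha\sqrt K+\zeta/4+\alpha\le\zeta$.

Condition on the sets $\cC$ at the start of a pass.
Consider an ideal pass that never restarts, and that receives the true value $g(s)$ at unit cost whenever $s$ is not covered.
In the ideal pass, accurate values on $\cC$ give approximations within $\zeta$ at every state.
The proof of Theorem \ref{thm:main}(a) does not depend on how a rule is computed.
So the ideal pass can be made to fail with probability at most $\rho/(JK+1)$, at polynomial expected cost.

Drive the real and ideal passes by the same random numbers.
They coincide until the real pass restarts.
So the real pass costs no more, and if it finishes it has the same output.
A union bound over the passes completes the proof.

\paragraph{Part (b).}
Obtain each $g(x_j)$ within $\zeta/(2\Lambda)$ and interpolate.
The uniform error is at most $\zeta$, and Theorem \ref{thm:main} applies.

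\paragraph{Part (c).}
We use the search of \citet{KM1993}.
For $F\subset\{1,\ldots,p\}$, let $\chi_F(s)=\prod_{i\in F}s_i$, and write $g=\sum_Fg_F\chi_F$.
For $G\subset\{1,\ldots,j\}$, the \textit{weight} of $G$ at level $j$ is
\begin{align*}
 \sum_{F:\,F\cap\{1,\ldots,j\}=G}g_F^2=E[g(x,y)g(x',y)\chi_G(x)\chi_G(x')],
\end{align*}
where $x,x'\in\{-1,1\}^j$ and $y\in\{-1,1\}^{p-j}$ are independent and uniform.
As $\|g\|\le\sigma$, weights and coefficients can be estimated to inverse polynomial accuracy from polynomially many approximate values of $g$.

Put $\nu=\zeta/(6k)$.
At each level, estimate within $\nu^2/4$ the weights of the two extensions of each surviving set, and keep those whose estimate is at least $\nu^2/2$.
By Parseval's identity, at most $4\sigma^2/\nu^2$ sets survive a level; if more do, return the zero function.
Every $F$ with $|g_F|\ge\nu$ survives to the end.
Estimate the surviving coefficients within $\nu$, and set the others to zero.
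This gives numbers $b_F$ with $|b_F-g_F|\le\nu$ for all $F$.
Return $U=\sum_{F\in X'}b_F\chi_F$, where $X'$ indexes the $k$ largest $|b_F|$. (We may assume $k\le2^p$.)

Let $f=\sum_{F\in X}f_F\chi_F$, with $|X|=k$, satisfy $\|g-f\|\le\alpha=\zeta/(8\sqrt k)$, and put $e_F=b_F-f_F$.
By Parseval's identity, the sum of $|e_F|$ over any $k$ indices is at most $\alpha\sqrt k+k\nu$.
The choice of $X'$ gives $\sum_{X\setminus X'}|b_F|\le\sum_{X'\setminus X}|b_F|=\sum_{X'\setminus X}|e_F|$.
Therefore
\begin{align*}
 \|U-f\|\le\sum_{X'}|e_F|+\sum_{X\setminus X'}(|e_F|+|b_F|)\le3(\alpha\sqrt k+k\nu).
\end{align*}
So $\|U-g\|\le4\alpha\sqrt k+3k\nu=\zeta$, and Theorem \ref{thm:main} applies. \qed

\section{Proof of Theorem \ref{thm:lower}}

Let $h=rW^2$ and $\beta=1-1/(2h)$.
The states are the strings of signs of length at most $h$, together with an absorbing state.
The empty string is $s_0$.
The actions $+$ and $-$ append a sign, and strings of length $h$ lead to the absorbing state.
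Divide a string into blocks of length $W^2$, and let $y_j(s)$ be the sum of block $j$.

For $x\in\{-1,1\}^r$, the payoff at a string of length $h$ is
\begin{align*}
 u_t(s,\pm)=8rt\,b_x(s),\qquad b_x(s)=\min\Big\{1,\ \max\Big\{0,\ \frac2W\min_jx_jy_j(s)\Big\}\Big\}.
\end{align*}
All other payoffs are zero.
The remaining member of the family is the \textit{null path}, on which all payoffs are zero and $V=H\log2$.

On the path $x$, put $X=V_t-H\log2$.
Then $X=8rt\,b_x$ on strings of length $h$, and on shorter strings
\begin{align}
 X(s)=\log\frac{e^{\beta X(s+)}+e^{\beta X(s-)}}2.\label{eq:X}
\end{align}

\paragraph{Part (a).}
Let $t=1$.
Backward induction in \eqref{eq:X}, with $(EZ)^\beta\ge EZ^\beta$, gives $X(s_0)\ge\log E\exp(8r\beta^hb_x(s))$ for a uniform string $s$ of length $h$.
Here $\beta^h\ge1/2$.
Since $Ey_j^2=W^2$ and $Ey_j^4\le3W^4$, the Paley--Zygmund inequality and symmetry give $\Pr(x_jy_j\ge W/2)\ge3/32$.
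The blocks are independent, so
\begin{align*}
 X(s_0)\ge4r-r\log(32/3)>1.6\,r.
\end{align*}
By \eqref{eq:X}, some entry of $Q_1(s_0,\cdot)$ exceeds its null value by more than one.
The same is true without shocks, where the excess is $8r\beta^h$.
So the algorithm must distinguish each path $x$ from the null path.

Any one payoff is nonzero for at most one $x$.
Suppose that the algorithm makes $m$ evaluations in expectation on the null path.
For some $x$, the probability that this run evaluates a payoff that is nonzero under $x$ is at most $m/2^r$.
Outside this event, the runs on the two paths coincide.
Hence $m/2^r\ge2/3-1/3$.

\paragraph{Part (b).}
At a string shorter than $h$, the log-odds are $g(s)=\beta\{X(s+)-X(s-)\}$.
At other states they vanish, and there we set $\phi_t=0$.
Changing one sign changes $b_x$ by at most $4/W$, and \eqref{eq:X} is non-expansive in the maximum norm.
So $|g|\le32r/W$.

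Suppose that the next sign after $s$ belongs to block $j$.
If a completed block has sum zero, then $g(s)=0$ for all $x$, and we set $\phi_t(s)=0$.
Otherwise let $\omega(s)$ be the string of the signs of $y_1(s),\ldots,y_{j-1}(s)$.
Then $g(s)=0$ unless $\omega(s)=(x_1,\ldots,x_{j-1})$.
Also $g(s)$ does not depend on $x_{j+1},\ldots,x_r$, because \eqref{eq:X} is unchanged when all signs in a later block are reversed.
Thus
\begin{align*}
 g(s)=\sum_{a=\pm}G_t(s,a)\,1\{(\omega(s),a)=(x_1,\ldots,x_j)\},
\end{align*}
where $G_t$ does not depend on $x$ and $|G_t|\le32r/W$.

Choose unit vectors $v_\omega\in\RR^k$, one for each nonempty string of length at most $r$, with $|v_\omega^Tv_{\omega'}|\le3\sqrt{r/k}$ for $\omega\neq\omega'$.
Independent entries $\pm k^{-1/2}$ achieve this with positive probability, by Hoeffding's inequality and $2^{2r+2}e^{-9r/2}<1$.
Define
\begin{align*}
 \phi_t(s)=\frac{W}{64r}\sum_{a=\pm}G_t(s,a)v_{(\omega(s),a)},\qquad w=\frac{64r}W\sum_{i=1}^rv_{(x_1,\ldots,x_i)}.
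\end{align*}
Then $\|\phi_t(s)\|_2\le1$ and $\|w\|_2\le64r^2$.
Using $H=2rW^2$,
\begin{align*}
 |g(s)-\phi_t(s)^Tw|\le2\cdot\frac{32r}W\cdot3r\sqrt{\frac rk}\le\frac{300\,r^3}{\sqrt{kH}}.
\end{align*}
On the null path, take $w=0$.

\paragraph{Part (c).}
For $W=1$, only the string $x$ has a nonzero payoff.
Start at $s_0$, and move $r$ times in the direction of the larger entry of the expert's answer.
If the final payoff is nonzero, we have found $x$, and we return the optimal rule computed from \eqref{eq:X}.
Otherwise we return $q=0$, which is optimal on the null path.

The function $X$ vanishes off the prefixes of $x$.
By \eqref{eq:X}, at each proper prefix $s$ the correct action is better by at least $X(s)$, and $X(s)\ge X(s_0)$.
So $x$ is found whenever $X(s_0)>2\eta_0$.
This is the case at $t=1$, which proves (2).
If $x$ is not found, then $V^q\ge H\log2$ gives $V_t(s_0)-V_t^q(s_0)\le X(s_0)\le2\eta_0$, which proves (1).

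Without shocks, the same argument applies with $X=V_t$ and $X(s)=\beta\max\{X(s+),X(s-)\}$.
Then $X(s_0)\ge4rt$.
If $x$ is not found, every rule has loss at most $8rt\le4\eta_0$, which proves (3). \qed

\section{Proof of Theorem \ref{thm:est}}

The map $\theta\mapsto V_\theta(s)$ is a maximum of affine functions, so $\mathcal{K}_N$ is concave.
It is smooth by the implicit function theorem.
Differentiate the Bellman equation along a unit vector $e$.
With moments taken over $a\sim\pi_\theta(\cdot|s)$,
\begin{gather*}
 Q'=z^Te+\beta P_aV',\qquad V'=EQ',\qquad V''=\beta EP_aV''+\operatorname{Var}(Q'),\\
 V'''=\beta EP_aV'''+3\operatorname{Cov}(Q',Q'')+E(Q'-V')^3,
\end{gather*}
where $Q''=\beta P_aV''$.
Hence $\|V'\|,\|Q'\|\le H$, $\|V''\|\le H^3$ and $\|V'''\|\le5H^5$.
So the first three derivatives of each summand of $\mathcal{K}_N$ and $\mathcal{L}_N$ are bounded by $CH^5$, uniformly in the model and in $\theta$.

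\paragraph{Computation.}
A call of the solver gives $Q_\theta(s,\cdot)$, and hence $V_\theta(s)$ and $\log\pi_\theta(\cdot|s)$, within $2\eta$.
By the derivative bounds, finite differences give gradients and Hessians on the ball $\|\theta\|_2\le R-1$ to any inverse polynomial accuracy.
Run $m$ steps of projected gradient ascent on $\mathcal{K}_N$, with gradient errors of norm at most $1/(4RN)$.
With step size of order $R/(H^5\sqrt m)$, the average iterate is within $CRH^5/\sqrt m+1/(2N)$ of the maximum.
So polynomially many steps give $\tilde\theta$.
Choose $\rho$ so that all calls succeed with probability at least $1-1/N$.

\paragraph{The preliminary estimator.}
We have $\log\pi_\theta(a|s)=z(s,a)^T\theta+\beta P_aV_\theta(s)-V_\theta(s)$.
The invariance of $\mu$ gives $E[P_aV_\theta(s)]=E[V_\theta(s)]$.
Thus $E\mathcal{K}_N(\theta)=E\mathcal{L}_N(\theta)$ for every $\theta$.
At $\theta_0$, this function has gradient zero and Hessian $-\mathcal{I}_n$.
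The agents are independent and the derivatives are bounded.
So both criteria have gradients of order $O_P(N^{-1/2})$ at $\theta_0$, and their Hessians there converge in probability to $-\mathcal{I}$.

By the bound on third derivatives, there are constants $b,r_0>0$ such that, with probability tending to one,
\begin{align*}
 \mathcal{K}_N(\theta)-\mathcal{K}_N(\theta_0)\le\|\nabla\mathcal{K}_N(\theta_0)\|_2\|\theta-\theta_0\|_2-b\|\theta-\theta_0\|_2^2\qquad\text{for }\|\theta-\theta_0\|_2\le r_0.
\end{align*}
By concavity, the left side is at least $-1/N$ on the whole segment from $\theta_0$ to $\tilde\theta$.
So this segment lies in the ball of radius $r_0$ with probability tending to one, and $\|\tilde\theta-\theta_0\|_2=O_P(N^{-1/2})$.

\paragraph{The Newton step.}
A Taylor expansion in \eqref{eq:onestep} now gives
\begin{align*}
 \sqrt N(\hat\theta-\theta_0)=\mathcal{I}^{-1}\sqrt N\,\nabla\mathcal{L}_N(\theta_0)+o_P(1).
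\end{align*}
The $T$ scores of one agent are bounded martingale differences, so their sum has variance $T\mathcal{I}_n$.
The Lindeberg central limit theorem, applied across agents, completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[{Adusumilli and Eckardt(2019)}]{AE2019}
Adusumilli, K. and Eckardt, D. (2019) Temporal-difference estimation of dynamic discrete choice models, arXiv:1912.09509.

\bibitem[{Aguirregabiria and Mira(2002)}]{AM2002}
Aguirregabiria, V. and Mira, P. (2002) Swapping the nested fixed point algorithm: A class of estimators for discrete Markov decision models, \textit{Econometrica}, \textbf{70}, 1519--1543.

\bibitem[{Anthony \textit{et~al.}(2017)}]{ATB2017}
Anthony, T., Tian, Z. and Barber, D. (2017) Thinking fast and slow with deep learning and tree search, \textit{NeurIPS}.

\bibitem[{Beck \textit{et~al.}(2023)}]{Beck2023}
Beck, C., Jentzen, A., Kleinberg, K. and Kruse, T. (2023) Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems, arXiv:2303.03390.

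\bibitem[{Bray(2022)}]{Bray2022}
Bray, R.~L. (2022) A comment on ``Using randomization to break the curse of dimensionality'', \textit{Econometrica}, \textbf{90}.

\bibitem[{Cen \textit{et~al.}(2022)}]{Cen2022}
Cen, S., Cheng, C., Chen, Y., Wei, Y. and Chi, Y. (2022) Fast global convergence of natural policy gradient methods with entropy regularization, \textit{Operations Research}, \textbf{70}.

\bibitem[{Dam(2026)}]{Dam2026}
Dam, T. (2026) Second-order smooth planning with optimal-transport Bellman smoothing, arXiv:2609.06484.

\bibitem[{Du \textit{et~al.}(2020)}]{Du2020}
Du, S.~S., Kakade, S.~M., Wang, R. and Yang, L.~F. (2020) Is a good representation sufficient for sample efficient reinforcement learning?, \textit{ICLR}.

\bibitem[{Foster \textit{et~al.}(2025)}]{FMR2025}
Foster, D.~J., Mhammedi, Z. and Rohatgi, D. (2025) Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration, arXiv:2503.07453.

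\bibitem[{Gordon(1995)}]{Gordon1995}
Gordon, G.~J. (1995) Stable function approximation in dynamic programming, \textit{ICML}.

\bibitem[{Grill \textit{et~al.}(2019)}]{Grill2019}
Grill, J.-B., Darwiche Domingues, O., M\'enard, P., Munos, R. and Valko, M. (2019) Planning in entropy-regularized Markov decision processes and games, \textit{NeurIPS}.

\bibitem[{Hotz and Miller(1993)}]{HM1993}
Hotz, V.~J. and Miller, R.~A. (1993) Conditional choice probabilities and the estimation of dynamic models, \textit{Review of Economic Studies}, \textbf{60}, 497--529.

\bibitem[{Hotz \textit{et~al.}(1994)}]{HMSS1994}
Hotz, V.~J., Miller, R.~A., Sanders, S. and Smith, J. (1994) A simulation estimator for dynamic models of discrete choice, \textit{Review of Economic Studies}, \textbf{61}, 265--289.

\bibitem[{Imaizumi(2015)}]{Ima2015}
Imaizumi, M. (2015) An approximation method for discrete Markov decision models with a large state space, arXiv:1506.06722.

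\bibitem[{Impagliazzo and Wigderson(2001)}]{IW2001}
Impagliazzo, R. and Wigderson, A. (2001) Randomness vs time: Derandomization under a uniform assumption, \textit{Journal of Computer and System Sciences}, \textbf{63}, 672--688.

\bibitem[{Kane \textit{et~al.}(2023)}]{Kane2023}
Kane, D., Liu, S., Lovett, S., Mahajan, G., Szepesv\'ari, C. and Weisz, G. (2023) Exponential hardness of reinforcement learning with linear function approximation, arXiv:2302.12940.

\bibitem[{Keane and Wolpin(1994)}]{KW1994}
Keane, M.~P. and Wolpin, K.~I. (1994) The solution and estimation of discrete choice dynamic programming models by simulation and interpolation: Monte Carlo evidence, \textit{Review of Economics and Statistics}, \textbf{76}, 648--672.

\bibitem[{Kearns \textit{et~al.}(2002)}]{KMN2002}
Kearns, M., Mansour, Y. and Ng, A.~Y. (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes, \textit{Machine Learning}, \textbf{49}, 193--208.

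\bibitem[{Kristensen \textit{et~al.}(2021)}]{Kris2021}
Kristensen, D., Mogensen, P.~K., Moon, J.~M. and Schjerning, B. (2021) Solving dynamic discrete choice models using smoothing and sieve methods, \textit{Journal of Econometrics}, \textbf{223}.

\bibitem[{Kushilevitz and Mansour(1993)}]{KM1993}
Kushilevitz, E. and Mansour, Y. (1993) Learning decision trees using the Fourier spectrum, \textit{SIAM Journal on Computing}, \textbf{22}, 1331--1348.

\bibitem[{Lattimore \textit{et~al.}(2020)}]{LSW2020}
Lattimore, T., Szepesv\'ari, C. and Weisz, G. (2020) Learning with good feature representations in bandits and in RL with a generative model, \textit{ICML}.

\bibitem[{Munos and Szepesv\'ari(2008)}]{MS2008}
Munos, R. and Szepesv\'ari, C. (2008) Finite-time bounds for fitted value iteration, \textit{Journal of Machine Learning Research}, \textbf{9}, 815--857.

\bibitem[{Puterman and Brumelle(1979)}]{PB1979}
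Puterman, M.~L. and Brumelle, S.~L. (1979) On the convergence of policy iteration in stationary dynamic programming, \textit{Mathematics of Operations Research}, \textbf{4}, 60--69.

\bibitem[{Rust(1987)}]{Rust1987}
Rust, J. (1987) Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher, \textit{Econometrica}, \textbf{55}, 999--1033.

\bibitem[{Rust(1997)}]{Rust1997}
Rust, J. (1997) Using randomization to break the curse of dimensionality, \textit{Econometrica}, \textbf{65}, 487--516.

\bibitem[{Tsitsiklis and Van~Roy(1997)}]{TR1997}
Tsitsiklis, J.~N. and Van~Roy, B. (1997) An analysis of temporal-difference learning with function approximation, \textit{IEEE Transactions on Automatic Control}, \textbf{42}, 674--690.

\bibitem[{van der Laan and Kallus(2026)}]{vdLK2026}
van der Laan, L. and Kallus, N. (2026) Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing, arXiv:2512.23927.

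\bibitem[{Weisz \textit{et~al.}(2021)}]{WAS2021}
Weisz, G., Amortila, P. and Szepesv\'ari, C. (2021) Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions, \textit{ALT}, arXiv:2010.01374.

\bibitem[{Weisz \textit{et~al.}(2022)}]{WSG2022}
Weisz, G., Szepesv\'ari, C. and Gy\"orgy, A. (2022) TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions, \textit{ALT}, arXiv:2110.02195.

\bibitem[{Yin \textit{et~al.}(2022)}]{Yin2022}
Yin, D., Hao, B., Abbasi-Yadkori, Y., Lazi\'c, N. and Szepesv\'ari, C. (2022) Efficient local planning with linear function approximation, \textit{ALT}.

\bibitem[{Zeng \textit{et~al.}(2022)}]{ZHG2022}
Zeng, S., Hong, M. and Garcia, A. (2022) Structural estimation of Markov decision processes in high-dimensional state space with finite-time guarantees, arXiv:2210.01282.

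\end{thebibliography}
\end{document}
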